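# Sharp Strong Convergence Theorems without Viscosity for the Split Common Fixed Point Problem for Countable Families of Odd Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

Zhang and He solved the split common fixed point problem for countably many nonexpansive operators in Hilbert spaces by a viscosity algorithm with parameters $\alpha_n\downarrow0$. We ask when viscosity can be dropped for *symmetric* problems, whose operators are odd about a solution. These include all solvable affine problems. Suppose that $\alpha_{qn}\le\alpha_n/2$ for some integer $q$ and all large $n$. Then their algorithm, with the identity in place of the contraction, converges strongly for all symmetric problems if and only if both $\sum_n\alpha_n$ and $\sum_n(\sum_{k\le n}k\alpha_k)^{-1}$ diverge. Thus $1/n$ is the only power rate that works. We also treat cyclic sweeps through the first $m_n$ constraints, with firmly nonexpansive operators on the domain. They converge strongly for symmetric problems if $m_n-\log_2\log_2n$ is unbounded below, and this growth limit is optimal. All counterexamples are linear.

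## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that $A$ maps into another. Byrne [2] solved it by the CQ algorithm. Censor and Segal [3] replaced the sets by fixed point sets, and Wang and Xu [4] gave a weakly convergent cyclic algorithm for finitely many operators.

Zhang and He [5] passed to countably many constraints. Given nonexpansive operators $U_i$ on $H_1$ and $T_i$ on $H_2$, their problem is to find a point of

$$\Omega=\Big\{x:\ x\in\bigcap_{i\ge1}\operatorname{Fix}(U_i),\quad Ax\in\bigcap_{i\ge1}\operatorname{Fix}(T_i)\Big\}.\tag{1.1}$$

Throughout, $\gamma>0$ satisfies $\gamma\|A\|^2<1$, which is the range used in the proof in [5], and $1=\alpha_0>\alpha_1>\cdots\to0$. Put

$$w_i=\alpha_{i-1}-\alpha_i,\qquad V_i=I+\gamma A^*(T_i-I)A,\qquad R_i=U_iV_i.$$

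Using the weights of Gu, Wang, and Cho [6], Zhang and He proved that

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^nw_iR_ix_n\tag{1.2}$$

converges strongly when $f$ is a contraction, $\Omega\neq\emptyset$, and $\sum\alpha_n=\infty$.

The contraction serves to turn weak convergence into strong convergence. For general nonlinear operators some such device is needed, even with one or two constraints [7, 8]. The classical exception is that of odd operators. Call problem (1.1) *symmetric* if there is $c\in H_1$ with

$$U_i(2c-x)=2c-U_ix,\qquad T_i(2Ac-y)=2Ac-T_iy$$

for all $i,x,y$. Then $c\in\Omega$. Every solvable problem with affine operators is symmetric. Nonlinear examples are built from projections onto convex sets symmetric about the origin, or from resolvents of odd maximal monotone operators.

Baillon, Bruck, and Reich [9] proved that the iterates of an odd averaged operator converge strongly. Hence finitely many symmetric constraints need no viscosity. We ask whether this remains true for countably many, when each step may use only finitely many. We study (1.2) with $f=I$,

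$$x_{n+1}=\alpha_nx_n+\sum_{i=1}^nw_iR_ix_n,\tag{1.3}$$

and the countable form of the cyclic algorithm,

$$x_{n+1}=R_{m_n}\cdots R_2R_1x_n.\tag{1.4}$$

Here $\{m_n\}$ is a *schedule*, that is, a nondecreasing unbounded sequence of positive integers.

For (1.3), assume that

$$\alpha_{qn}\le\tfrac12\alpha_n\quad\text{for some integer }q\ge2\text{ and all large }n.\tag{1.5}$$

We prove that (1.3) converges strongly for all symmetric problems if and only if

$$\sum_{n=1}^\infty\alpha_n=\infty\qquad\text{and}\qquad\sum_{n=1}^\infty\frac1{\alpha_1+2\alpha_2+\cdots+n\alpha_n}=\infty.\tag{1.6}$$

Sufficiency does not require (1.5). If $\alpha_n$ has the order of $n^{-a}(\log n)^b$ with $a>0$, then (1.6) means $a=1$ and $|b|\le1$. So the rate $1/n$, offered in [5, Remark 3.2] as an example, is the only power rate at which the contraction can be removed.

For (1.4) with firmly nonexpansive $U_i$, we prove strong convergence for all symmetric problems when

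$$\liminf_{n\to\infty}\,(m_n-\log_2\log_2n)=-\infty.\tag{1.7}$$

On the other hand, for every integer $k$, strong convergence fails for a linear problem when $m_n=\lfloor\log_2\log_2n\rfloor-k$ for large $n$. It also fails for $m_n=n$.

The closest earlier result is that of [9]. It yields strong convergence of (1.3) when the $U_i$ are firmly nonexpansive and $\sum\alpha_n<\infty$, since (1.3) is then a summable perturbation of a stationary iteration. That argument is unavailable under (1.6). For orthogonal projections, Sakai [11] extended Halperin's theorem [10] and raised the question of countable families, which is studied in [12, 13]. Barshad and Censor [14] obtain strong convergence for infinitely many operators under additional regularity assumptions. Ando, Miyamoto, and Ozawa [15] proved strong convergence of products of a decreasing sequence of positive linear contractions. Our theorems assume no self-adjointness, compactness, or regularity of the fixed point sets.

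Two ideas are borrowed. Studying odd operators through the inner products $\langle x_k,x_{k+h}\rangle$ goes back to Baillon [16]. Carrying a vector along an infinite path with little loss of norm is the principle behind the counterexamples in [7, 8, 17]. Our task is to measure sharply the effect of the newly admitted constraints.

## 2. Preliminaries

The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence. An operator is nonexpansive if it is $1$-Lipschitz. An operator $U$ is firmly nonexpansive if $2U-I$ is nonexpansive, or equivalently if

$$\|Ux-Uy\|^2+\|(I-U)x-(I-U)y\|^2\le\|x-y\|^2\quad\text{for all }x,y.$$

The letter $C$ denotes constants independent of the running indices.

For a symmetric problem we translate $H_1$ by $c$ and $H_2$ by $Ac$, and rescale both spaces. We may therefore assume that all $U_i,T_i,R_i$ are odd and that $\|x_1\|\le1$.

**Lemma 2.1** (cf. [5]). *For a symmetric problem normalized in this way, each $R_i$ is nonexpansive and $\Omega=\bigcap_i\operatorname{Fix}(R_i)$. If $U_i$ is firmly nonexpansive, then*

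$$\|R_ix-x\|^2\le\kappa\big(\|x\|^2-\|R_ix\|^2\big),\qquad\kappa=(1-\gamma\|A\|^2)^{-1}.\tag{2.1}$$

*Proof.* Let $z=(T_i-I)Ax-(T_i-I)Ay$. Nonexpansiveness of $T_i$ gives $2\langle z,Ax-Ay\rangle\le-\|z\|^2$. Hence

$$\|V_ix-V_iy\|^2\le\|x-y\|^2-(\gamma/\kappa)\|z\|^2,$$

and $R_i$ is nonexpansive. Now take $y=0$. If $R_ix=x$, then $\|x\|\le\|V_ix\|$, so $T_iAx=Ax$, $V_ix=x$, and $U_ix=x$. This identifies $\Omega$.

The same inequality gives $\|V_ix-x\|^2\le(\kappa-1)(\|x\|^2-\|V_ix\|^2)$. If $U_i$ is firmly nonexpansive, then also $\|R_ix-V_ix\|^2\le\|V_ix\|^2-\|R_ix\|^2$. The triangle and Cauchy–Schwarz inequalities give (2.1). □

For either algorithm the norms $\|x_n\|$ are thus nonincreasing. We write

$$d_n=\|x_n\|^2-\|x_{n+1}\|^2,\qquad\rho=\lim_n\|x_n\|,$$

so that $d_n\ge0$ and $\sum d_n\le1$.

**Lemma 2.2** (cf. [16]). *If $S$ is odd and nonexpansive, then*

$$|\langle Sx,Sy\rangle-\langle x,y\rangle|\le\tfrac12\big(\|x\|^2-\|Sx\|^2+\|y\|^2-\|Sy\|^2\big).$$

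*Proof.* Expand $\|Sx\pm Sy\|^2\le\|x\pm y\|^2$. □

The next lemma combines the demiclosedness principle with Opial's lemma.

**Lemma 2.3** (see [18, Chapters 4 and 5]). *Let $R_i$ be nonexpansive operators on a Hilbert space with common fixed point set $\Omega\ne\emptyset$. Suppose that $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$, and that $R_ix_n-x_n\to0$ for each $i$. Then $x_n\rightharpoonup p$ for some $p\in\Omega$.*

Both algorithms have this monotonicity property. Once $x_n\rightharpoonup p$ is known, strong convergence follows from $\rho\le\|p\|$.

**Lemma 2.4** (Hardy's inequality [19, Theorem 326]). *If $a_n\ge0$, then*

$$\sum_{L\ge1}\Big(\frac1L\sum_{n=1}^La_n\Big)^2\le4\sum_{n\ge1}a_n^2.$$

The last lemma supplies our infinite-dimensional counterexamples. The first operator pushes a bump function along the real line, and the $i$th reduces its speed by $\delta_i$. Once the bump has travelled one further unit, the $i$th operator no longer affects it.

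**Lemma 2.5.** *Let $\delta_i\ge0$, $i\ge2$, be summable. Define*

$$v_n=\sum_{i>n}\delta_i,\qquad\tau_n=\sum_{k=1}^{n-1}v_k,\qquad E_n=\{i\ge2:\tau_i>\tau_n-1\},\qquad u_n=\sum_{i\in E_n}\delta_i,$$

*and suppose that $\tau_n\to\infty$. In each of the following cases there are linear firmly nonexpansive operators $Q_i$ on $L^2(\mathbb R)$ and a point $x_1$ such that the sequence $x_{n+1}=S_nx_n$ does not converge strongly:*

*(a) $\sum_n\sum_{i\in E_n}\delta_i^2/w_i<\infty$ and $S_n=\alpha_nI+\sum_{i\le n}w_iQ_i$;*

*(b) $\sum_nu_n^2<\infty$ and $S_n=Q_n\cdots Q_1$.*

*Moreover, $Q_i=I$ whenever $i\ge2$ and $\delta_i=0$.*

*Proof.* *Step 1. Operators induced by flows.* Let $b:\mathbb R\to\mathbb R$ be smooth and bounded together with each of its derivatives. Let $\phi_t$ be the flow of $\dot s=-b(s)$. The formula

$$(Z_t\xi)(s)=\phi_t'(s)^{1/2}\,\xi(\phi_t(s))$$

defines a group of linear isometries of $L^2(\mathbb R)$. For $\xi\in C_c^\infty(\mathbb R)$ we have $\frac d{dt}Z_t\xi=Z_tK[b]\xi$, where

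$$K[b]\xi=-b\xi'-\tfrac12b'\xi.$$

The operator $Q[b]=\frac23I+\frac13Z_3$ is firmly nonexpansive, and $\|I-Q[b]\|\le\frac23$. By Taylor's formula,

$$\|Q[b]\xi-\xi\|\le\|K[b]\xi\|,\qquad\|Q[b]\xi-\xi-K[b]\xi\|\le\tfrac32\|K[b]^2\xi\|.\tag{2.2}$$

*Step 2. The moving bump.* Fix a smooth unit vector $\xi$ supported in $[-\frac12,0]$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. Put

$$y_n=\xi(\cdot-\tau_n),\qquad b_i=-\delta_i\chi(\cdot-\tau_i)\ \ (i\ge2),\qquad b_1=-\sum_{i\ge2}b_i,\qquad K_i=K[b_i].$$

The function $b_1+\cdots+b_n=\sum_{i>n}\delta_i\chi(\cdot-\tau_i)$ equals $v_n$ on $(-\infty,\tau_n]$. Hence $\sum_{i\le n}K_iy_n=-v_ny_n'$. Since $y_{n+1}=y_n(\cdot-v_n)$ and $v_n\le u_n$,

$$\Big\|y_{n+1}-y_n-\sum_{i\le n}K_iy_n\Big\|\le Cu_n^2.\tag{2.3}$$

Let $\beta_{1,n}=u_n$. For $i\ge2$, let $\beta_{i,n}=\delta_i$ if $i\in E_n$, and $\beta_{i,n}=0$ otherwise. On the support of $y_n$, the functions $b_i,b_i',b_i''$ are bounded in absolute value by $C\beta_{i,n}$. Therefore

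$$\|K_iK_jy_n\|\le C\beta_{i,n}\beta_{j,n}.\tag{2.4}$$

*Step 3. The errors are summable.* In case (a), take $Q_i=Q[b_i/w_i]$. By (2.2)–(2.4),

$$\|S_ny_n-y_{n+1}\|\le Cu_n^2+C\sum_{i\le n}\frac{\beta_{i,n}^2}{w_i}\le C\sum_{i\in E_n}\frac{\delta_i^2}{w_i}.$$

Here $1/w_1$ is absorbed into $C$, and $u_n^2\le\sum_{i\in E_n}\delta_i^2/w_i$ because $\sum w_i=1$.

In case (b), take $Q_i=Q[b_i]$ and put $\zeta_i=y_n+\sum_{j\le i}K_jy_n$, with $\zeta_0=y_n$. By (2.2),

$$\|Q_i\zeta_{i-1}-\zeta_i\|\le\tfrac32\|K_i^2y_n\|+\sum_{j<i}\|K_iK_jy_n\|.$$

The $Q_i$ are nonexpansive, so summation and (2.4) give $\|S_ny_n-\zeta_n\|\le C(\sum_i\beta_{i,n})^2=4Cu_n^2$. Together with (2.3), this gives $\|S_ny_n-y_{n+1}\|\le Cu_n^2$.

*Step 4. A true orbit.* In either case choose $l$ with $\sum_{n\ge l}\|S_ny_n-y_{n+1}\|\le\frac12$. Each $S_n$ is invertible, because $\|I-Q_i\|\le\frac23$. Thus we can choose $x_1$ so that $x_l=y_l$. Then $\|x_n-y_n\|\le\frac12$ for $n\ge l$. For each $n\ge l$ and all sufficiently large $k$, the unit vectors $y_n,y_k$ are orthogonal, and hence $\|x_n-x_k\|\ge\sqrt2-1$. □

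## 3. Main Results

We begin with (1.3). Its behavior is governed by two truncated second moments of the weights:

$$M_n=\sum_{i\le n}i^2w_i,\qquad B_n=\sum_{i\ge1}\min(i,n)^2w_i=M_n+n^2\alpha_n.$$

Since $B_n=\sum_{k=0}^{n-1}(2k+1)\alpha_k$, we have

$$\sum_{k\le n}k\alpha_k\le B_n\le1+3\sum_{k\le n}k\alpha_k.$$

Thus the second condition in (1.6) is equivalent to $\sum1/B_n=\infty$.

**Theorem 3.1.** *Let problem (1.1) be symmetric, and suppose that*

*(i) $\sum\alpha_n=\infty$, or every $U_i$ is firmly nonexpansive;*

*(ii) $\sum1/B_n=\infty$.*

*Then, for every $x_1$, the sequence (1.3) converges strongly to a point of $\Omega$. If all operators are affine, the limit is the metric projection $P_\Omega x_1$.*

*Proof.* Put

$$\Delta_n=x_{n+1}-x_n,\qquad e_{i,n}=R_ix_n-x_{n+1},\qquad g_{i,n}=\|x_n\|^2-\|R_ix_n\|^2\ge0.$$

The point $x_{n+1}$ is a convex combination of $x_n,R_1x_n,\dots,R_nx_n$. The mean and variance identities for this combination read

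$$\sum_{i\le n}w_ie_{i,n}=\alpha_n\Delta_n,\qquad d_n=\alpha_n\|\Delta_n\|^2+\sum_{i\le n}w_i\big(\|e_{i,n}\|^2+g_{i,n}\big).\tag{3.1}$$

*Step 1. We have $\Delta_n\to0$ and $x_n\rightharpoonup p\in\Omega$.*

The operators $S_n=\alpha_nI+\sum_{i\le n}w_iR_i$ are nonexpansive, and $S_{n+1}-S_n=w_{n+1}(R_{n+1}-I)$. Hence $\|\Delta_{n+1}\|\le\|\Delta_n\|+2w_{n+1}$, so $\|\Delta_n\|$ converges. If $\sum\alpha_n=\infty$, its limit is zero by (3.1). If the $U_i$ are firmly nonexpansive, then (2.1) gives

$$\|\Delta_n\|^2\le\kappa\sum_{i\le n}w_ig_{i,n}\le\kappa d_n\to0.$$

In both cases $R_ix_n-x_n=e_{i,n}+\Delta_n\to0$ for fixed $i$, and Lemma 2.3 applies.

*Step 2. For $k<n$,*

$$\langle x_{k+1},x_{n+1}\rangle-\langle x_k,x_n\rangle\le\frac{d_k+d_n}2+(\alpha_k-\alpha_n)\langle x_k,\Delta_n\rangle+\sum_{k<i\le n}w_i\|e_{i,n}\|.\tag{3.2}$$

Let $G=\sum_{k<i\le n}w_ie_{i,n}$. Substituting $R_ix_k=x_{k+1}+e_{i,k}$ and $R_ix_n=x_{n+1}+e_{i,n}$, and using (3.1), we get

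$$\begin{aligned}\sum_{i\le k}w_i\langle R_ix_k,R_ix_n\rangle={}&(1-\alpha_k)\langle x_{k+1},x_{n+1}\rangle+\alpha_k\langle\Delta_k,x_{n+1}\rangle\\&+\langle x_{k+1},\alpha_n\Delta_n-G\rangle+\sum_{i\le k}w_i\langle e_{i,k},e_{i,n}\rangle.\end{aligned}$$

Subtract $(1-\alpha_k)\langle x_k,x_n\rangle$ and rearrange:

$$\begin{aligned}\langle x_{k+1},x_{n+1}\rangle-\langle x_k,x_n\rangle={}&(\alpha_k-\alpha_n)\langle x_k,\Delta_n\rangle+\langle x_{k+1},G\rangle-\alpha_n\langle\Delta_k,\Delta_n\rangle\\&+\sum_{i\le k}w_i\big(\langle R_ix_k,R_ix_n\rangle-\langle x_k,x_n\rangle-\langle e_{i,k},e_{i,n}\rangle\big).\end{aligned}$$

By Lemma 2.2, the expression in the last parentheses is at most $\frac12(g_{i,k}+g_{i,n}+\|e_{i,k}\|^2+\|e_{i,n}\|^2)$. Also,

$$\alpha_n|\langle\Delta_k,\Delta_n\rangle|\le\tfrac12\big(\alpha_k\|\Delta_k\|^2+\alpha_n\|\Delta_n\|^2\big).$$

Now (3.1) and $\|x_{k+1}\|\le1$ give (3.2).

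*Step 3. Put $a_{i,L}=\frac1L\sum_{n=i}^{i+L-1}\|e_{i,n}\|$. For all $l,L\ge1$,*

$$\rho^2-\frac1L\sum_{h=1}^L\langle x_l,x_{l+h}\rangle\le\sum_{k\ge l}d_k+2\alpha_l+\sum_{i\ge1}w_i\min(i,L)\,a_{i,L}.\tag{3.3}$$

Take $n=k+h$ in (3.2), average over $1\le h\le L$, and sum over $k\ge l$. By Step 1, $\langle x_k,x_{k+h}\rangle\to\rho^2$ for fixed $h$. So the left side telescopes to that of (3.3). The first term on the right of (3.2) contributes at most $\sum_{k\ge l}d_k$.

For the second term, observe that

$$\sum_{h=1}^L(\alpha_k-\alpha_{k+h})\Delta_{k+h}=\sum_{i=k+1}^{k+L}w_i(x_{k+L+1}-x_i).$$

This vector has norm at most $2\sum_{i=k+1}^{k+L}w_i$. Each $i>l$ occurs for at most $L$ values of $k$, so the total contribution is at most $2\alpha_l$.

In the third term, $w_i\|e_{i,n}\|$ occurs only if $i\le n\le i+L-1$. It then occurs for at most $\min(i,L)$ values of $k$, because $\max(1,i-L)\le k<i$. This proves (3.3).

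*Step 4. The convergence is strong.*

Otherwise $\rho^2-\|p\|^2=2\eta>0$. Choose $l$ with

$$\langle x_l,p\rangle+\sum_{k\ge l}d_k+2\alpha_l<\|p\|^2+\eta.$$

The average in (3.3) tends to $\langle x_l,p\rangle$ as $L\to\infty$. Hence there is $L_0$ such that, for $L\ge L_0$,

$$\eta^2\le\Big(\sum_iw_i\min(i,L)\,a_{i,L}\Big)^2\le B_L\sum_iw_ia_{i,L}^2.$$

Apply Lemma 2.4 for each $i$, and then (3.1):

$$\eta^2\sum_{L\ge L_0}\frac1{B_L}\le4\sum_iw_i\sum_{n\ge i}\|e_{i,n}\|^2\le4\sum_nd_n\le4.$$

This contradicts (ii).

In the affine case, $\Omega$ is a linear subspace after normalization. For $z\in\Omega$, the inequality $\|x_{n+1}-tz\|\le\|x_n-tz\|$ holds for all real $t$, which forces $\Delta_n\perp z$. Thus $x_1-p\perp\Omega$, that is, $p=P_\Omega x_1$. □

**Theorem 3.2.** *Suppose that $\sum\alpha_n<\infty$ or $\sum1/M_n<\infty$. Then there are a problem (1.1) with linear operators and a point $x_1$ for which (1.3) does not converge strongly. In the second case the $U_i$ can be taken firmly nonexpansive.*

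*Proof.* We take $H_1=H_2$ and $A=T_i=I$, so that $R_i=U_i$.

If $\sum\alpha_n<\infty$, let every $U_i$ be the rotation of $\mathbb R^2$ through a right angle, and let $x_1\ne0$. Then $\|x_{n+1}\|\ge(1-\alpha_n)\|x_n\|$, so $x_n$ stays away from zero. Any limit would be fixed by the rotation, so there is none.

Now suppose that $\sum1/M_n<\infty$. We verify the hypotheses of Lemma 2.5(a).

*Step 1. Select separated blocks of indices.*

For $s\ge1$, let $D_s=(2^{s-1},2^s]\cap\mathbb N$, and call $\sum_{i\in D_s}i^2w_i$ its mass. We can select blocks so that no two are adjacent, and every unselected block has a selected neighbor of at least the same mass. For finitely many blocks, inspect them in decreasing order of mass and select each one that has no selected neighbor. A diagonal argument gives the assertion for all blocks.

List the selected blocks from left to right as $I_1,I_2,\dots$. Let $F_k$ be the total mass of $I_1,\dots,I_k$, with $F_0=0$. Let $k(n)$ be the number of selected blocks contained in $[1,n]$.

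Suppose $2^s\le n<2^{s+1}$ with $s\ge2$. Each of $D_1,\dots,D_{s-1}$ is selected or is dominated by a selected neighbor inside $[1,n]$. Hence

$$M_{\lfloor n/4\rfloor}\le M_{2^{s-1}}\le w_1+3F_{k(n)}.$$

Therefore $F_k\to\infty$ and, for some $n_0$,

$$\sum_{n\ge n_0}\frac1{F_{k(n)}}<\infty.\tag{3.4}$$

*Step 2. Choose the reductions of speed.*

Put $\delta_i=4iw_i/F_k$ for $i\in I_k$, and $\delta_i=0$ outside the selected blocks. For every $k_0\ge1$,

$$\sum_{k\ge k_0}\sum_{i\in I_k}\frac{\delta_i^2}{w_i}=16\sum_{k\ge k_0}\frac{F_k-F_{k-1}}{F_k^2}\le\frac{32}{F_{k_0}}.\tag{3.5}$$

In particular, $\sum\delta_i<\infty$ by the Cauchy–Schwarz inequality.

Let $i\in I_k$ with $k<k(n)$. Every $j$ in a later selected block satisfies $j-i\ge j/2$. Hence

$$\tau_n-\tau_i\ge\sum_{i<j\le n}(j-i)\delta_j\ge2\sum_{k<h\le k(n)}\frac{F_h-F_{h-1}}{F_h}\ge2\Big(1-\frac{F_k}{F_{k(n)}}\Big).$$

So $\tau_n-\tau_i\ge1$ whenever $F_k\le F_{k(n)}/2$. This shows that $\tau_n\to\infty$. It also shows that $E_n$ meets only those $I_k$ with $F_k>F_{k(n)}/2$. By (3.5), the sum $\sum_{i\in E_n}\delta_i^2/w_i$ is always finite, and it is at most $64/F_{k(n)}$ for $n\ge n_0$.

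In view of (3.4), Lemma 2.5(a) applies. Take $U_i=Q_i$. □

**Corollary 3.3.** *Assume (1.5). The following are equivalent:*

*(a) algorithm (1.3) converges strongly for every symmetric problem and every $x_1$;*

*(b) it converges strongly for every problem with linear operators and every $x_1$;*

*(c) both series in (1.6) diverge.*

*If only firmly nonexpansive $U_i$ are allowed, the equivalence holds with the first series omitted.*

*Proof.* By (1.5), for large $n$,

$$M_{qn}\ge M_n+n^2(\alpha_n-\alpha_{qn})\ge\tfrac12B_n.$$

Since $M_n$ is increasing and $M_n\le B_n$, the series $\sum1/M_n$ and $\sum1/B_n$ converge or diverge together. Apply Theorems 3.1 and 3.2. □

*Remark 3.4.* Suppose that $\alpha_n$ has the order of $n^{-a}(\log n)^b$, with $a>0$. Then (1.5) holds. The first series in (1.6) diverges exactly when $a<1$, or $a=1$ and $b\ge-1$. For $a\le1$, the order of $B_n$ is $n^{2-a}(\log n)^b$. Hence (1.6) holds exactly when $a=1$ and $|b|\le1$.

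The upper restriction on $\alpha_n$ is absent for orthogonal projections. If the $U_i$ are orthogonal projections and $T_i=I$, then the operators $S_n$ form a decreasing sequence of positive contractions. By [15], their products converge strongly for every choice of $\{\alpha_n\}$.

We turn to the cyclic algorithm. Here each new constraint enters with full weight, so we change the length of the averaging window at every admission.

**Theorem 3.5.** *Let problem (1.1) be symmetric, let the $U_i$ be firmly nonexpansive, and let the schedule satisfy (1.7). Then, for every $x_1$, the sequence (1.4) converges strongly to a point of $\Omega$. If all operators are affine, the limit is $P_\Omega x_1$.*

*Proof.* In this proof $S_j=R_j\cdots R_1$ and $S_0=I$. Put

$$N_j=\min\{n:m_n\ge j\},\qquad r_j=N_{j+1}-N_j,\qquad\varepsilon_j=\sum_{N_j\le n<N_{j+1}}d_n.$$

The steps $N_j\le n<N_{j+1}$ all use $S_j$. We call them stage $j$.

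*Step 1. Weak convergence and two estimates.*

For $j\le m_n$, (2.1) and the Cauchy–Schwarz inequality give

$$\|x_n\|^2-\|S_jx_n\|^2\le d_n,\qquad\|S_jx_n-x_n\|\le\sqrt{\kappa jd_n}.\tag{3.6}$$

Thus $\|R_jx_n-x_n\|\le\|x_n-S_{j-1}x_n\|+\|S_jx_n-x_n\|\to0$ for fixed $j$. By Lemma 2.3, $x_n\rightharpoonup p\in\Omega$.

If $k$ and $n$ belong to the same stage, Lemma 2.2 gives

$$|\langle x_{k+1},x_{n+1}\rangle-\langle x_k,x_n\rangle|\le\tfrac12(d_k+d_n).\tag{3.7}$$

For arbitrary $k\le n$, write $S=S_{m_k}$. By Lemma 2.2 and (3.6),

$$\langle x_{k+1}-x_k,x_n\rangle=\langle Sx_k,x_n-Sx_n\rangle+\langle Sx_k,Sx_n\rangle-\langle x_k,x_n\rangle\le d_k+2\sqrt{\kappa m_kd_n}.$$

Summing, we obtain for $t\le N_{j+1}\le n$

$$\langle x_{N_{j+1}}-x_t,x_n\rangle\le\sum_{t\le k<N_{j+1}}d_k+2(N_{j+1}-t)\sqrt{\kappa jd_n}.\tag{3.8}$$

*Step 2. Find a run of long stages.*

Fix $l$, and take $J\ge2$ with $N_J\ge l$. Define

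$$L_J=N_{J+1},\qquad L_{j+1}=j^4L_j^2\quad(j\ge J).$$

The sequence $2^{-j}\log L_j$ is bounded. On the other hand, (1.7) and $n<N_{m_n+1}$ show that $2^{-j}\log N_{j+1}$ is unbounded. So there is a least $j_1>J$ with $N_{j_1+1}>2L_{j_1+1}$. Let $j_0$ be the largest index in $[J,j_1)$ with

$$N_{j_0+1}\le2j_0L_{j_0}.\tag{3.9}$$

It exists because $J$ qualifies.

For $j_0<j\le j_1$, these choices give $N_j\le2L_j$ and $N_{j+1}>2jL_j$. Consequently,

$$r_j\ge jL_j\quad(j_0<j\le j_1),\qquad r_{j_1}\ge2L_{j_1+1}-2L_{j_1}\ge L_{j_1+1}.\tag{3.10}$$

The constants $C$ below depend only on $\kappa$.

*Step 3. Average at both ends of a stage.*

For $j_0<j\le j_1$, write $r=r_j$ and $\lambda=1-1/L_j$. Define probability weights

$$\pi_s=\frac{(1-\lambda)\lambda^s}{1-\lambda^r},\qquad0\le s<r.$$

By (3.10), $\lambda^r\le e^{-j}$, and so $\pi_s\le\pi_0\le2/L_j$. Truncating a geometric distribution lowers its mean, and $\sum d_n\le1$. Hence

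$$\sum_ss\pi_s\le L_j,\qquad\sum_s\pi_s\sqrt{d_{N_j+s}}\le\sqrt{2/L_j}.\tag{3.11}$$

Set

$$y_j=\sum_s\pi_sx_{N_j+s},\qquad z_j=\sum_s\pi_sx_{N_{j+1}-s}.$$

The pair of indices $(N_{j+1}-t,N_{j+1}-s)$ is a translate of $(N_j+s,N_j+t)$, and all four indices lie in $[N_j,N_{j+1}]$. Repeated use of (3.7) therefore gives

$$\|z_j\|^2\le\|y_j\|^2+\varepsilon_j.\tag{3.12}$$

Next let $y=\sum_s\pi_sx_{N_j+s+1}$. By (3.7), $\|y\|^2\le\|y_j\|^2+\pi_0\varepsilon_j$. Moreover, $y_j-\lambda y=\pi_0(x_{N_j}-\lambda^rx_{N_{j+1}})$. Taking the inner product with $y_j$, we get

$$(1-\lambda)\|y_j\|^2-\pi_0\varepsilon_j\le\langle y_j-\lambda y,y_j\rangle\le\pi_0\big(\langle x_{N_j},y_j\rangle+\lambda^r\big).$$

Division by $\pi_0$ yields

$$\|y_j\|^2\le\langle x_{N_j},y_j\rangle+\varepsilon_j+2e^{-j}.\tag{3.13}$$

*Step 4. Pass from one stage to the next.*

Let $j_0<j<j_1$. Average (3.8) over $t$ with the weights defining $z_j$, and over $n$ with those defining $y_{j+1}$. By (3.11),

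$$\langle x_{N_{j+1}}-z_j,y_{j+1}\rangle\le\varepsilon_j+2L_j\sqrt{2\kappa j/L_{j+1}}\le\varepsilon_j+Cj^{-3/2}.$$

Combine this with (3.13) for $j+1$, the inequality $2\langle z_j,y_{j+1}\rangle\le\|z_j\|^2+\|y_{j+1}\|^2$, and (3.12). The result is

$$\|y_{j+1}\|^2\le\|y_j\|^2+3\varepsilon_j+2\varepsilon_{j+1}+Cj^{-3/2}.\tag{3.14}$$

*Step 5. Treat the two ends of the run.*

Apply (3.8) with $j=j_0$ and $t=l$, and average over $n$ with the weights defining $y_{j_0+1}$. By (3.9), (3.11), and (3.13),

$$\|y_{j_0+1}\|^2\le\langle x_l,y_{j_0+1}\rangle+\sum_{k\ge l}d_k+\varepsilon_{j_0+1}+CJ^{-1/2}.\tag{3.15}$$

Now let $j=j_1$. Within this stage the lengths $\|x_{n+1}-x_n\|$ are nonincreasing, because $S_j$ is nonexpansive. By (3.6), their squares have sum at most $\kappa j$. So the last $s$ lengths have sum at most $s\sqrt{\kappa j/r_j}$. By (3.10) and (3.11),

$$\|x_{N_{j+1}}-z_j\|\le L_j\sqrt{\kappa j/r_j}\le CJ^{-3/2}.\tag{3.16}$$

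Combining (3.12) and (3.14)–(3.16), we arrive at

$$\rho^2\le\langle x_l,y_{j_0+1}\rangle+\sum_{k\ge l}d_k+C\Big(J^{-1/2}+\sum_{j\ge J}\varepsilon_j\Big).$$

The point $y_{j_0+1}$ is a convex combination of iterates with indices at least $N_J$, so it tends weakly to $p$ as $J\to\infty$. Hence $\rho^2\le\langle x_l,p\rangle+\sum_{k\ge l}d_k$. Letting $l\to\infty$ gives $\rho\le\|p\|$, and thus $x_n\to p$. The affine limit is identified as in Theorem 3.1. □

**Theorem 3.6.** *Suppose that $m_{n^2}>m_n$ for all large $n$. Then there are a problem (1.1) with linear firmly nonexpansive operators and a point $x_1$ for which (1.4) does not converge strongly.*

*Proof.* Call $t\ge2$ an admission time if $m_t>m_{t-1}$. For large $n$, the interval $(n,n^2]$ contains one. Put $t_0=1$, and choose admission times $t_k$ with $t_1>32$ and

$$32t_k<t_{k+1}\le(32t_k)^2\qquad(k\ge1).$$

Let $\sigma_k=2^{-k}t_k^{-3/4}$. In Lemma 2.5 take $\delta_{t_k}=\sigma_k-\sigma_{k+1}$ for $k\ge1$, and $\delta_i=0$ for all other $i$. Then $v_n=\sigma_k$ for $t_{k-1}\le n<t_k$. Since $t_k\ge32^k$,

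$$\tau_{t_k}-\tau_{t_{k-1}}\ge\tfrac12t_k\sigma_k\ge2^{k/4-1}\ge1\qquad(k\ge4).$$

In particular, $\tau_n\to\infty$.

Let $k\ge5$ and $t_{k-1}\le n<t_k$. Then $E_n$ contains none of $t_1,\dots,t_{k-2}$, so $u_n\le\sigma_{k-1}$. Once $n-t_{k-1}\ge1/\sigma_k$, it does not contain $t_{k-1}$ either, and $u_n=\sigma_k$. Therefore

$$\sum_{t_{k-1}\le n<t_k}u_n^2\le\frac{2\sigma_{k-1}^2}{\sigma_k}+t_k\sigma_k^2\le8\cdot2^{-k}\Big(\frac{t_k}{t_{k-1}^2}\Big)^{3/4}+4^{-k}\le C2^{-k}.$$

So Lemma 2.5(b) applies.

Take $H_1=H_2=L^2(\mathbb R)$ and $A=T_i=I$. Set $U_1=Q_1$ and $U_{m_{t_k}}=Q_{t_k}$ for $k\ge1$, and let all other $U_i$ be the identity. Since $m_{t_k}\le m_n$ exactly when $t_k\le n$, the $n$th sweep of (1.4) is $Q_n\cdots Q_1$. □

**Corollary 3.7.** *Let $\{\bar m_n\}$ be a schedule. The following are equivalent:*

*(a) for every schedule with $m_n\le\bar m_n$, algorithm (1.4) converges strongly for all symmetric problems with firmly nonexpansive $U_i$ and all $x_1$;*

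*(b) $\liminf_n(\bar m_n-\log_2\log_2n)=-\infty$.*

*Proof.* Theorem 3.5 shows that (b) implies (a). If (b) fails, there is an integer $k$ such that

$$m_1=1,\qquad m_n=\max\{1,\lfloor\log_2\log_2n\rfloor-k\}\quad(n\ge2)$$

defines a schedule with $m_n\le\bar m_n$. It satisfies $m_{n^2}=m_n+1$ for large $n$, so Theorem 3.6 applies. □

*Remark 3.8.* Some irregular parameters remain undecided. Without (1.5), it can happen that $\sum1/B_n<\infty$ while $\sum1/M_n=\infty$, for instance when nearly all the weight lies on a very sparse set of indices. Theorems 3.1 and 3.2 do not settle this case. Likewise, Corollary 3.7 gives the exact growth limit for schedules, but it does not classify individual schedules that satisfy neither (1.7) nor the hypothesis of Theorem 3.6.
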